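\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Radial kernel expansions with uniformly bounded basis functions\\
on compact subsets of a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel expansions with uniformly bounded basis functions and summable weights are a common hypothesis in learning theory. The Gaussian kernel has such an expansion on a bounded interval but not on the whole line, which suggests that compactness of the domain is what matters. We show that compactness is not enough when the inputs lie in a Hilbert space. On an ellipsoid, the Gaussian kernel has such an expansion if and only if the semi-axes are square summable, and the criterion extends to all closed bounded convex sets invariant under sign changes of the coordinates. We then determine all the radial kernels that obey this criterion: they are those whose Schoenberg measure $\nu$ satisfies $\int e^{c\sqrt t}\,d\nu(t)<\infty$ for some $c>0$. This class contains the Gaussian and Cauchy kernels, but not the Laplace and Mat\'ern kernels. On a Sobolev ball of functions of $m$ variables, with the $\mathcal L^2$ distance, every radial kernel has such an expansion if the smoothness exceeds $m/2$, and no non-constant one does if it is below $m/2$.
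\end{abstract}

\section{Introduction}

Positive semidefinite kernels underlie many regularized estimators through their correspondence with reproducing kernel Hilbert spaces (RKHSs) \citep{Aronszajn}. The most popular ones, such as the Gaussian, Cauchy, Laplace and Mat\'ern kernels, depend only on the distance between the inputs. Explicit expansions for them on Euclidean domains can be found in \citep{SHS,TK}. These kernels also make sense when the inputs are curves or signals, that is, points of a Hilbert space, and they remain universal on its compact subsets \citep{CS,ZGD}. For the Gaussian kernel in infinitely many variables, the RKHS is described in \citep{GHHR} and the eigenvalues under Gaussian measures are studied in \citep{SYZ}.

Analyses of kernel machines often assume an expansion whose basis functions are uniformly bounded, see e.g.\ \citep{MN}. When the weights are also summable, \citet{BP} call it a $(1,\infty)$-expansion. This is the hypothesis under which \citet{GBP} obtain consistency for non-stationary data on compact Euclidean domains. For scalar inputs, \citet{BP} prove that the Gaussian kernel has a $(1,\infty)$-expansion on every bounded set, and that no non-null radial kernel vanishing at infinity has one on the whole line. It is natural to ask whether compactness is the real dividing line: \emph{on which compact subsets of a Hilbert space does a radial kernel have a $(1,\infty)$-expansion, and does the answer depend on the kernel?}

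The closest earlier result we know of is a sufficient condition. \citet{KS} proved that the Cameron--Martin space of a Gaussian measure on a separable Banach space has an orthonormal basis whose Banach norms are square summable. So a kernel on a compact set has a $(1,\infty)$-expansion whenever its Gaussian field has continuous paths. Together with \citep{Dudley}, this covers the Gaussian kernel on ellipsoids with square summable semi-axes. The condition is not necessary. On the Hilbert cube $\prod_i[-1/i,1/i]$ the field of the Gaussian kernel is unbounded, and yet the Taylor series of the kernel is a $(1,\infty)$-expansion. Gaussian process theory therefore does not tell us when an expansion fails to exist, and we are not aware of an earlier non-existence result for radial kernels on compact sets.

For convex domains invariant under sign changes, we show that the answer for the Gaussian kernel is determined by the inscribed ellipsoids. The resulting condition is sufficient for every radial kernel, however rough. It is necessary exactly for the kernels whose Schoenberg measure satisfies the tail condition introduced by \citet{Hardy} for the moment problem. On domains containing a multiple of the Hilbert cube it is necessary for all radial kernels. Section 2 states the results and Section 3 proves them.

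\section{The main result}

We work in the real space $\ell_2$, with norm $|\cdot|$. By a \emph{radial kernel} we mean a continuous, non-constant, positive semidefinite kernel $K(x,y)=F(|x-y|)$ on $\ell_2$, normalized by $F(0)=1$. By the theorem of \citet{Schoenberg}, these are the mixtures
\begin{equation}\label{Mix}
K=\int K_t\,d\nu(t),\qquad K_t(x,y):=e^{-t|x-y|^2/2},
\end{equation}
where $\nu$ is a probability measure on $[0,\infty)$ not concentrated at $0$. In particular, $F$ is strictly decreasing. The following notion is from \citep{BP}. Here $\|\cdot\|_\infty$ is the supremum over the domain, and finite sums are allowed.

\begin{definition}
A kernel $K$ admits a $(1,\infty)$-expansion on $X$ if
$$
K(x,y)=\sum_{k}\lambda_k\psi_k(x)\psi_k(y)\qquad\text{for all }x,y\in X,
$$
where $\lambda_k\ge0$, $\sum_k\lambda_k<\infty$, and the $\psi_k$ are linearly independent with $\sup_k\|\psi_k\|_\infty<\infty$.
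\end{definition}

\noindent We say that a radial kernel satisfies \emph{Hardy's condition} if
\begin{equation}\label{H}
\int e^{c\sqrt t}\,d\nu(t)<\infty\quad\text{for some }c>0. \tag{H}
\end{equation}
This holds for the Gaussian kernel, where $\nu$ is a point mass, and for the Cauchy kernel, where $\nu$ is exponential. It fails for the Laplace and Mat\'ern kernels, where $\nu$ is an inverse gamma law.

For a bounded sequence $a$ of nonnegative numbers, let $\El(a):=\{(a_iv_i)_i:|v|\le1\}$ be the ellipsoid with semi-axes $a_i$.

\begin{definition}
An \emph{orthosymmetric body} is a nonempty, closed, bounded, convex set $X\subset\ell_2$ which is invariant under sign changes of the coordinates. For such a set we put
$$
\sigma_n(X):=\sup\Big\{\sum_{i>n}a_i^2:\ \El(a)\subseteq X\Big\},\qquad
\sigma(X):=\lim_{n\to\infty}\sigma_n(X)\in[0,\infty].
$$
\end{definition}

\noindent These sets are the usual models of smoothness classes in statistics \citep{DLM}. They are solid: if $x\in X$ and $|y_i|\le|x_i|$ for all $i$, then $y\in X$. For an ellipsoid, $\sigma(\El(a))=0$ if and only if $\sum_ia_i^2<\infty$.

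\begin{proposition}\label{Main}
Let $K$ be a radial kernel and $X$ an orthosymmetric body.
\begin{itemize}
\item[(i)] If $\sigma(X)=0$, then $K$ admits a $(1,\infty)$-expansion on $X$.
\item[(ii)] Let $\sigma(X)>0$. If $K$ satisfies \eqref{H}, or if $X$ contains the sequence $(b/i)_{i\ge1}$ for some $b>0$, then $K$ admits no $(1,\infty)$-expansion on $X$.
\item[(iii)] If $K$ does not satisfy \eqref{H}, then it admits a $(1,\infty)$-expansion on some compact ellipsoid $\El(a)$ with $\sum_ia_i^2=\infty$.
\end{itemize}
Hence the condition $\sigma(X)=0$ characterizes the orthosymmetric bodies on which $K$ admits a $(1,\infty)$-expansion if and only if $K$ satisfies \eqref{H}.
\end{proposition}

\noindent In Fourier coordinates, the unit ball of the Sobolev space $H^\kappa$ on the $m$-dimensional torus is an ellipsoid of $\mathcal L^2$ with $a_i\asymp i^{-\kappa/m}$. It is compact for every $\kappa>0$. Its semi-axes are square summable exactly when $\kappa>m/2$, and it contains a sequence $(b/i)$ when $\kappa<m/2$. This gives a first consequence.

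\begin{corollary}\label{Sob}
On the unit ball of $H^\kappa$, with the $\mathcal L^2$ distance, every radial kernel admits a $(1,\infty)$-expansion if $\kappa>m/2$, and none does if $0<\kappa<m/2$. For $\kappa=m/2$, no kernel satisfying \eqref{H} does.
\end{corollary}

\noindent The Mercer eigenvalues of $K$ under a finite measure sum to the mass of the measure. This fact, with Lemmas \ref{Indep} and \ref{Random} below, gives a second consequence.

\begin{corollary}
Let $K$ and $X$ be as in Proposition \ref{Main}(ii), with $X$ compact. Then no finite measure yields a Mercer expansion of $K$, valid on all of $X$, with uniformly bounded eigenfunctions. Moreover, $K$ is not the covariance of any random field $f$ on $X$, Gaussian or not, with continuous paths and $\E\|f\|_\infty^2<\infty$.
\end{corollary}

\section{Proof of the main result}

Write $(e\otimes e)(x,y)=e(x)e(y)$, and $R\preceq R'$ if $R'-R$ is positive semidefinite. For a positive semidefinite kernel $R$ on a given set, define
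$$
\Lambda(R):=\inf\Big\{\sum_k\|e_k\|_\infty^2:\ R=\sum_ke_k\otimes e_k\Big\}.
$$
This quantity is countably subadditive, and it does not increase when $R$ is restricted to a subset or composed with a map. Two elementary lemmas allow us to work with $\Lambda$ and with random features. The second is a standard type of argument in the theory of covariance operators, for which see \citep{VTC}.

\begin{lemma}\label{Indep}
$R$ admits a $(1,\infty)$-expansion if and only if $\Lambda(R)<\infty$.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, let $R=\sum_ke_k\otimes e_k$ with $\sum_k\|e_k\|_\infty^2<\infty$. It suffices to make the $e_k$ linearly independent, and then to set $\lambda_k=\|e_k\|_\infty^2$ and $\psi_k=e_k/\|e_k\|_\infty$. If their span has finite dimension, we diagonalize $R$ in it.

Otherwise we proceed by induction. Suppose that $e_1,\dots,e_{k-1}$ are independent, with span $V$. If $e_k\in V$, choose $l>k$ with $e_l\notin V$ and replace $(e_k,e_l)$ by
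$$
(e_k\cos\theta+e_l\sin\theta,\ -e_k\sin\theta+e_l\cos\theta).
$$
Take $\theta>0$ so small that the sequence moves by less than $2^{-k}$ in the norm $(\sum_j\|e_j\|_\infty^2)^{1/2}$. The kernel and the span are unchanged. The first $k$ functions are now independent and are never modified again. The limit sequence has the required properties.
\end{proof}

\begin{lemma}\label{Random}
Let $f$ be a random continuous function on a compact metric space, with $\E\|f\|_\infty^2<\infty$. Then $\Lambda(\E f\otimes f)\le\E\|f\|_\infty^2$.
\end{lemma}

\begin{proof}
The space of continuous functions is separable. So, given $\epsilon>0$, there are increasing finite $\sigma$-algebras such that the conditional expectations $f_n$ of $f$ satisfy $\E\|f-f_n\|_\infty^2\le\epsilon4^{-n}$. Martingale differences are orthogonal, hence
$$
\E f\otimes f=\E f_1\otimes f_1+\sum_{n\ge1}\E\,(f_{n+1}-f_n)\otimes(f_{n+1}-f_n).
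$$
Each expectation on the right is a finite sum of terms $e\otimes e$. The squared norms of all these terms add up to at most $\E\|f\|_\infty^2+2\epsilon$.
\end{proof}

We will use the random Fourier features of \citet{RR},
$$
\phi_t(y):=\sqrt2\cos\big(\sqrt t\,\ip gy+\theta\big),\qquad y\in\R^n,
$$
where $g$ is a standard Gaussian vector and $\theta$ is uniform on $[0,2\pi]$, independent of each other and of all other variables. They satisfy $\E\,\phi_t\otimes\phi_t=K_t$ and $\phi_t^2\le2$. We denote by $P_n$ the projection of $\ell_2$ onto the first $n$ coordinates, and set $Q_n:=I-P_n$.

\subsection{The case $\sigma(X)=0$: existence for all radial kernels}

First consider a brick $B=\{x:|x_i|\le b_i\ \forall i\}$, with $b_i>0$ and $\sum_ib_i^2<\infty$. This is a compact set. Draw $t$ from $\nu$, and let $n$ be the least integer with $t\sum_{i>n}b_i^2\le1$. Given $t$, draw independent Poisson variables $\alpha_i$, $i>n$, with means $tb_i^2$. Almost surely only finitely many of them are nonzero. Put
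$$
f(x):=\phi_t(P_nx)\,\exp\Big(\frac t2\sum_{i>n}(b_i^2-x_i^2)\Big)\prod_{i>n}\Big(\frac{x_i}{b_i}\Big)^{\alpha_i}.
$$
This is a Fourier feature in the first coordinates times a random Taylor monomial, in the spirit of \citep{KK}, in the others. Given $t$, one has $\E(x_iy_i/b_i^2)^{\alpha_i}=e^{tx_iy_i-tb_i^2}$, so that $\E f\otimes f=K$. Also $f^2\le2e$ on $B$. By Lemma \ref{Random}, $\Lambda(K)\le2e$ on every brick.

It remains to embed $X$ isometrically in a brick. Choose $0=n_0<n_1<\dots$ with $\sigma_{n_j}(X)\le2^{-j}$ for $j\ge1$. Fix $j\ge1$, let $I=\{n_j+1,\dots,n_{j+1}\}$, and let $X_I$ be the projection of $X$ onto $\R^I$. By solidity, $X_I=X\cap\R^I$. Its support function $h(v)=\max_{x\in X_I}\ip vx$ depends only on the $|v_i|$ and is nondecreasing in each of them. The formula
$$
\omega(w):=\inf\Big\{\sum_lh(v^l)^2:\ \sum_l(v^l_i)^2\ge|w_i|\ \ \forall i\in I\Big\},
$$
with the infimum over finite families $(v^l)$, defines a seminorm on $\R^I$. By the Hahn--Banach theorem there is $\beta\in\R^I$ with $\ip\beta w\le\omega(w)$ for all $w$, and with equality at $\mathbf 1=(1,\dots,1)$. The choice $w_i=\operatorname{sign}(\beta_i)v_i^2$ gives
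$$
\sum_i|\beta_i|v_i^2\le h(v)^2\qquad\text{for all }v.
$$
This says that the ellipsoid with semi-axes $|\beta_i|^{1/2}$ lies in $X_I$. Therefore $\omega(\mathbf 1)\le\sum_i|\beta_i|\le2^{-j}$.

We can thus find $(v^l)$ with $\sum_lh(v^l)^2\le2^{1-j}$ and, after shrinking some entries, $\sum_l(v^l_i)^2=1$ for all $i$. With independent uniform signs $\xi_i$,
$$
\sum_{i\in I}x_iy_i=\sum_l\E\Big(\sum_{i\in I}\xi_iv^l_ix_i\Big)\Big(\sum_{i\in I}\xi_iv^l_iy_i\Big).
$$
So the kernel on the left has $\Lambda\le2^{1-j}$ on $X$. The first $n_1$ coordinates are bounded on $X$. Summing over the blocks, we obtain $\ip xy=\sum_kl_k(x)l_k(y)$ on $X$ with $\sum_k\|l_k\|_\infty^2<\infty$. The map $x\mapsto(l_k(x))_k$ is an isometry of $X$ into the brick with $b_k=\|l_k\|_\infty+2^{-k}$. This proves (i).

\subsection{The case $\sigma(X)>0$: non-existence}

On a small ellipsoid the kernel is almost constant. We show that the basis functions of any expansion nevertheless vary, in total, by an amount governed by the sum of the squared semi-axes rather than by the diameter.

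\subsubsection{A lower bound valid for every expansion}

Let $\mu_j:=\int t^j\,d\nu(t)$. Under \eqref{H} these moments are finite and positive.

\begin{lemma}\label{Lower}
Let $K$ satisfy \eqref{H}. There is $s_0>0$, depending only on $K$, with the following property. Let $\El\subset\R^d$ be an ellipsoid with semi-axes $0<a_i\le r$ and $s:=\sum_ia_i^2\le s_0$. If $K=\sum_ke_k\otimes e_k$ on $\El$, then
\begin{equation}\label{LB}
\sum_k\min\{\|e_k\|_\infty^2,\ \mu_1r^2\}\ge\frac{\mu_1s}4.
\end{equation}
\end{lemma}

\begin{proof}
For a map $\Psi$ from $\El$ into a Hilbert space, let
$$
\pi(\Psi):=\sup\Big(\sum_k\sup_{z\in\El}\ip{u_k}{\Psi(z)}^2\Big)^{1/2}.
$$
The outer supremum is over the Bessel sequences $(u_k)$, i.e.\ those with $\sum_k\ip{u_k}v^2\le\|v\|^2$ for all $v$. This is a $2$-summing norm, but we need only its immediate properties. It dominates $\sup_z\|\Psi(z)\|$ and obeys the triangle inequality for series and integrals. It also satisfies $\pi(gA\Psi)\le\|g\|_\infty\|A\|\,\pi(\Psi)$ for a scalar function $g$ and a bounded operator $A$. Finally, if $\Psi=\sum_\alpha\Psi_\alpha v_\alpha$ with $v_\alpha$ orthonormal, the Cauchy--Schwarz inequality gives, for any $W_\alpha>0$,
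\begin{equation}\label{CSineq}
\pi(\Psi)^2\le\Big(\sum_\alpha W_\alpha\Big)\sup_{z\in\El}\sum_\alpha\frac{\Psi_\alpha(z)^2}{W_\alpha}.
\end{equation}

Assume $s\le1$, so that $|z|^2\le s\le1$ on $\El$. For a multi-index $\alpha$ of order $|\alpha|$, let
$$
\varphi^t_\alpha(z):=e^{-t|z|^2/2}\,\frac{t^{|\alpha|/2}z^\alpha}{\sqrt{\alpha!}}.
$$
These functions form the Taylor expansion $K_t=\sum_\alpha\varphi_\alpha^t\otimes\varphi^t_\alpha$ of \citep{SHS}. Hence $\Phi(z):=(\varphi^t_\alpha(z))_{t,\alpha}$ is a feature map for $K$ with values in $\mathcal L^2(\nu;\ell_2)$. We split its odd part as
\begin{equation}\label{Split}
\tfrac12\big(\Phi(z)-\Phi(-z)\big)=Jz+U(z)+V(z).
\end{equation}
Here $Jz$ has the entries $\sqrt t\,z_i$ at the multi-indices of order one, and zeros elsewhere. Moreover $U(z)=(e^{-t|z|^2/2}-1)Jz$, and $V(z)$ collects the entries of $\Phi(z)$ of odd order at least three. We claim that, for $s$ small enough,
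\begin{equation}\label{Claim}
\pi(U+V)\le Cs,
\end{equation}
where $C$ and the smallness required of $s$ depend only on $K$.

For $U$, write
$$
U(z)=-\frac12\int_0^s\mathbf 1_{\{w<|z|^2\}}\,te^{-tw/2}Jz\,dw.
$$
By \eqref{CSineq} with weights $a_i^2$, each map $z\mapsto te^{-tw/2}Jz$ has $\pi\le\sqrt{\mu_3s}$. So $\pi(U)\le\frac12\sqrt{\mu_3}\,s^{3/2}$.

For $V$, first fix an integer $j\ge1$ and consider $\Psi_j(z):=(\varphi^j_\alpha(z))_{|\alpha|\ge2}$. Apply \eqref{CSineq} with
$$
W_\alpha=\prod_iq_i^{\alpha_i},\qquad q_i=\frac{ja_i^2}{\beta+ja_i^2},\qquad\beta=1+\sqrt{js}.
$$
For $z\in\El$ one has
$$
\sum_\alpha\frac{\varphi^j_\alpha(z)^2}{W_\alpha}
=\exp\Big(\sum_ijz_i^2(q_i^{-1}-1)\Big)=\exp\Big(\beta\sum_i\frac{z_i^2}{a_i^2}\Big)\le e^\beta,
$$
while
$$
\sum_{|\alpha|\ge2}W_\alpha\le\Big(\sum_iq_i\Big)^2\prod_i\Big(1+\frac{ja_i^2}\beta\Big)\le(js)^2e^{\sqrt{js}}.
$$
Thus $\pi(\Psi_j)\le js\,e^{1/2+\sqrt{js}}$. For $j-1<t\le j$,
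$$
\varphi^t_\alpha(z)=\sum_{l\ge0}\frac{|z|^{2l}}{2^l\,l!}\,(j-t)^l\Big(\frac tj\Big)^{|\alpha|/2}\varphi^j_\alpha(z).
$$
It follows that $V(z)=\sum_{j,l}\frac{|z|^{2l}}{2^ll!}A_{jl}\Psi_j(z)$, with operators $A_{jl}$ independent of $z$ and of norm at most $\nu((j-1,j])^{1/2}$. Consequently
$$
\pi(V)\le e\,s\sum_{j\ge1}j\,e^{\sqrt{js}}\,\nu((j-1,j])^{1/2}.
$$
By \eqref{H}, $\nu((j-1,j])=O(e^{-c\sqrt j})$. The series is therefore bounded uniformly for $\sqrt s\le c/4$, and \eqref{Claim} follows.

Now let $\mathcal H_0$ be the closed span of $\Phi(\El)$. The rule $\Phi(z)\mapsto(e_k(z))_k$ extends to an isometry of $\mathcal H_0$ into $\ell_2$. So $e_k(z)=\ip{u_k}{\Phi(z)}$ for a Bessel sequence $u_k\in\mathcal H_0$ with $\sum_k\ip{u_k}v^2=\|v\|^2$ on $\mathcal H_0$. Applying \eqref{Claim} to $\epsilon\El$ gives $\|(U+V)(\epsilon z)\|=O(\epsilon^2)$. Evaluate \eqref{Split} at $\epsilon z$, divide by $\epsilon$ and let $\epsilon\to0$: this shows that $Jz\in\mathcal H_0$. With $\delta_i$ the coordinate vectors of $\R^d$, we get
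$$
\sum_k\sup_{z\in\El}\ip{u_k}{Jz}^2=\sum_k\sum_ia_i^2\ip{u_k}{J\delta_i}^2=\mu_1s.
$$
Let $o_k(z):=\frac12(e_k(z)-e_k(-z))$. By \eqref{Split} and \eqref{Claim}, if $s\le s_0$ with $s_0$ small enough,
$$
\Big(\sum_k\|o_k\|_\infty^2\Big)^{1/2}\ge\sqrt{\mu_1s}-Cs\ge\frac12\sqrt{\mu_1s}.
$$
On the other hand, $\|o_k\|_\infty\le\|e_k\|_\infty$ and
$$
\sum_ko_k(z)^2=\frac12\int\big(1-e^{-2t|z|^2}\big)\,d\nu(t)\le\mu_1r^2.
$$
So $\|o_k\|_\infty^2\le\min\{\|e_k\|_\infty^2,\mu_1r^2\}$, which gives \eqref{LB}.
\end{proof}

\subsubsection{Kernels satisfying Hardy's condition}\label{SecHardy}

Let $K$ satisfy \eqref{H}. Suppose that $\sigma(X)>0$ and that $K=\sum_ke_k\otimes e_k$ on $X$ with $\sum_k\|e_k\|_\infty^2<\infty$. The map $x\mapsto(e_k(x))_k$ takes values in a compact brick, and
\begin{equation}\label{Dist}
\sum_k(e_k(x)-e_k(y))^2=2-2F(|x-y|).
\end{equation}
As $F$ is strictly decreasing, $X$ contains no infinite separated set. So $X$ is compact and $r_n:=\sup_{x\in X}|Q_nx|$ tends to zero.

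Fix $0<s<\min\{s_0,\sigma(X)\}$. For every $n$, truncating and shrinking a suitable inscribed ellipsoid gives a finite-dimensional ellipsoid in $X$ which involves only coordinates beyond $n$ and has $\sum_ia_i^2=s$. Its semi-axes are at most $r_n$. By Lemma \ref{Lower},
$$
\sum_k\min\{\|e_k\|_\infty^2,\ \mu_1r_n^2\}\ge\frac{\mu_1s}4\qquad\text{for all }n.
$$
The left side tends to zero by dominated convergence, a contradiction.

\begin{remark}
The argument has a purely finite-dimensional reading. Let $K$ satisfy \eqref{H}, and let $a_i\to0$ with $\sum_ia_i^2=\infty$. By (i), each section $\El(a)\cap\R^d$ carries a $(1,\infty)$-expansion. However, \eqref{LB} involves only the numbers $\lambda_k\|\psi_k\|_\infty^2$. So no single summable sequence of weights, with a single bound on the basis functions, can serve for all $d$, even if the basis functions change with $d$.
\end{remark}

\subsubsection{Domains containing a Hilbert cube}

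Now let $K$ be any radial kernel, with $\sigma(X)>0$ and $(b/i)_i\in X$. We recover \eqref{H} by averaging over half of the coordinates.

Let $X'$ and $X''$ consist of the points of $X$ supported on the even and on the odd coordinates. Then $\sigma(X)\le\sigma(X')+\sigma(X'')$. Assume that $\sigma(X')>0$, the other case being the same. Let $\zeta$ be the random vector whose odd coordinates are $\pm b/(2i)$, with independent uniform signs, and whose even coordinates vanish. By solidity and convexity, $z+\zeta\in X$ for all $z\in\frac12X'$.

Suppose that $K=\sum_ke_k\otimes e_k$ on $X$ with $\sum_k\|e_k\|_\infty^2<\infty$. The $e_k$ are continuous by \eqref{Dist}. Put $\bar e_k(z):=\E\,e_k(z+\zeta)$ on $\frac12X'$. Then $\|\bar e_k\|_\infty\le\|e_k\|_\infty$ and, with $\zeta'$ an independent copy of $\zeta$,
$$
\sum_k\bar e_k(z)\bar e_k(z')=\E\,K(z+\zeta,z'+\zeta')=\int K_t(z,z')\,w(t)\,d\nu(t),
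\qquad w(t)=\prod_{i\text{ odd}}\frac{1+e^{-tb^2/(2i^2)}}2 .
$$
Every odd $i\le b\sqrt t$ contributes a factor at most $(1+e^{-1/2})/2<1$. Hence $0<w(t)\le Ce^{-c\sqrt t}$ for some $C,c>0$. After normalization, $w\,d\nu$ therefore defines a radial kernel which satisfies \eqref{H} and has finite $\Lambda$ on $\frac12X'$. Since $\sigma(\frac12X')>0$, this contradicts Section \ref{SecHardy}. The proof of (ii) is complete.

\subsection{The case of heavy tails: expansions beyond the criterion}

In this section $K$ does not satisfy \eqref{H}. The obstruction in Lemma \ref{Lower} came from the linear parts of the basis functions. We now cancel most of each linear part with terms of high degree. A heavy tail of $\nu$ ensures that these terms are already available in $K$.

\subsubsection{A small polynomial with slope one}

The next lemma is an explicit instance of approximation with restricted coefficients, a theme going back to \citet{Stafney}.

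\begin{lemma}\label{Poly}
For integers $L,M\ge1$ there is a polynomial
$$
p(v)=v+\sum_{m=2M+1}^{2LM+1}c_mv^m
$$
with $|c_m|\le3^{LM}$ and $p(v)^2\le1/L$ on $[-1,1]$.
\end{lemma}

\begin{proof}
Let $N=LM$ and $p(v)=v-v\sum_{k=M}^N\binom Nkv^{2k}(1-v^2)^{N-k}$. Then $\sum_m|c_m|\le\sum_k\binom Nk2^{N-k}\le3^N$. If $B$ is binomial with parameters $N$ and $v^2$, then $p(v)=v\,\mathbb P(B<M)$, so that
$$
p(v)^2\le v^2\,\mathbb P(B<M)\le Mv^2\,\E\frac1{B+1}\le\frac M{N+1}\le\frac1L.
$$
\end{proof}

\subsubsection{Adding one block of coordinates}

In the next lemma, $y$ stands for the coordinates already treated, $z$ for a new block, and $u$ for the squared norm of all the coordinates not in $y$.

\begin{lemma}\label{Block}
Let $n\ge0$, $T\ge1$ and $0<\epsilon<1$. There is $S\ge T$ such that the following holds for all sufficiently large $d$. On the set
$$
\Omega_d:=\{(y,z,u)\in\R^n\times\R^d\times\R:\ |y|\le1,\ |z|^2\le1/d,\ 0\le u\le1/d\}
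$$
consider the kernels $A_t:=K_t(y,y')e^{-t(u+u')/2}$ and
$$
D:=\int A_t\,\big(e^{t\ip z{z'}}-1\big)\,d\rho(t),\qquad
\rho:=\nu|_{[0,T]}+\frac\epsilon{2S}\,\nu|_{(S,2S]}.
$$
Then $\Lambda(D)\le8\epsilon$.
\end{lemma}

\begin{proof}
\emph{Choice of the parameters.} Fix an integer $L\ge T/\epsilon$, and then $\delta>0$ with $9^Le(6L\delta)^4\le1/2$. There are arbitrarily large $S$ with
$$
\nu_S:=\nu((S,2S])\ge e^{-\delta\sqrt S},
$$
since otherwise a sum over dyadic intervals would give \eqref{H} with $c=\delta/2$. For such a large $S$ let $M=\lceil\delta\sqrt S\rceil\le2\delta\sqrt S$, and take $p$ from Lemma \ref{Poly}. The indices of its coefficients $c_m$ satisfy $2M<m\le3LM\le6L\delta\sqrt S$. Using $m!\le m^m$ and $6L\delta<1$, we get
$$
\frac{c_m^2\,m!^2}{S^m\nu_S}\le9^{LM}(6L\delta)^{4M}e^M\le2^{-M}\le2^{-\delta\sqrt S}.
$$
The right side decays faster than any power of $S$. We can therefore fix $S\ge T$ so that, for all these $m$,
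\begin{equation}\label{Room}
\frac{c_m^2\,m!}{\nu_S}\,T\Big(\frac{2S}\epsilon\Big)^{n/2}\le\frac\epsilon{2S}\,\frac{S^m}{m!}.
\end{equation}
From now on only $d$ varies, and constants may depend on all the other parameters.

\smallskip\noindent\emph{The linear term.} Write
$$
D=\sum_{m\ge1}D_m,\qquad D_m:=\frac{\ip z{z'}^m}{m!}\int t^mA_t\,d\rho(t).
$$
With independent uniform signs $\xi_1,\dots,\xi_d$, define
$$
G_m(z):=\sum_{i_1,\dots,i_m\text{ distinct}}\xi_{i_1}z_{i_1}\cdots\xi_{i_m}z_{i_m}.
$$
On $\Omega_d$ we have $\sum_i|z_i|\le1$. Hence $|G_1|\le1$ and, counting the tuples with a repeated index, $|G_m-G_1^m|\le\binom m2/d$. Moreover $\E\,G_m(z)G_l(z')=0$ for $l\ne m$, while
\begin{equation}\label{Chaos}
\E\,G_m(z)G_m(z')=m!\sum_{i_1,\dots,i_m\text{ distinct}}z_{i_1}z'_{i_1}\cdots z_{i_m}z'_{i_m}\ \preceq\ m!\,\ip z{z'}^m .
\end{equation}
Split $D_1=D_1'+D_1''$, where $D_1'$ is the contribution of $t\in[\epsilon,T]$. The measure $t\,d\rho(t)$ has mass at most $2\epsilon$ outside this interval. So Lemma \ref{Random}, applied to the features $\phi_t(y)e^{-tu/2}G_1(z)$, gives $\Lambda(D_1'')\le4\epsilon$.

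To treat $D_1'$, draw $t$ from $\nu$ and, independently, $\tau$ from $\nu$ conditioned on $(S,2S]$. Put
$$
f(y,z,u):=\mathbf 1_{[\epsilon,T]}(t)\,\sqrt t\,\phi_t(y)\Big[e^{-tu/2}G_1(z)+e^{-\tau u/2}\sum_mc_mG_m(z)\Big].
$$
For $t\le T$ the bracket equals $p(G_1(z))+O(1/d)$, uniformly. Thus, for large $d$,
$$
f^2\le2T\big(L^{-1/2}+O(1/d)\big)^2\le3\epsilon,
$$
and $\Lambda(\E f\otimes f)\le3\epsilon$. By orthogonality of the $G_m$, one has $\E f\otimes f=D_1'+\sum_mC_m$, where
$$
C_m:=c_m^2\Big(\int_{[\epsilon,T]}tK_t(y,y')\,d\nu(t)\Big)\Big(\E\,e^{-\tau(u+u')/2}\Big)\Big(\E\,G_m(z)G_m(z')\Big).
$$

\smallskip\noindent\emph{Absorbing the extra terms.} Comparing the Gaussian spectral densities on $\R^n$ gives $K_t\preceq(\tau/t)^{n/2}K_\tau$ for $0<t\le\tau$. The Schur product theorem, \eqref{Chaos} and \eqref{Room} then yield
$$
C_m\ \preceq\ \frac{c_m^2\,m!}{\nu_S}\,T\Big(\frac{2S}\epsilon\Big)^{n/2}\ip z{z'}^m\int_{(S,2S]}A_\tau\,d\nu(\tau)\ \preceq\ D_m.
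$$
All these $m$ are at least three. Therefore
\begin{equation}\label{Three}
D=D_1''+\E f\otimes f+R,\qquad0\preceq R\preceq\sum_{m\ge2}D_m.
\end{equation}

\smallskip\noindent\emph{The remainder.} We use the entropy bound of \citet{Dudley}, see also \citep[Chapter 11]{LT}. Let $Z$ be a centred Gaussian field with continuous covariance on a compact metric space, with standard deviations at most $v$ and covering numbers $\mathcal N(\eta)$ in its mean-square distance. Then $Z$ has a continuous version with
$$
(\E\|Z\|_\infty^2)^{1/2}\le C_0\Big(v+\int_0^{2v}\sqrt{\log\mathcal N(\eta)}\,d\eta\Big)
$$
whenever the integral is finite, where $C_0$ is an absolute constant.

Let $Z$ have covariance $R$. By \eqref{Three} its variance is at most $\sum_{m\ge2}(2S/d)^m/m!$, so we may take $v=C/d$. Also
$$
R\ \preceq\ \int A_t\,e^{t\ip z{z'}}\,d\rho(t)=\int h_t(z,u)\,h_t(z',u')\,K_t\big((y,z),(y',z')\big)\,d\rho(t),
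$$
where $h_t(z,u)=e^{t(|z|^2-u)/2}$. For $t\le2S$ the functions $h_t$ are bounded and Lipschitz on $\Omega_d$, uniformly in $d$, and $2-2K_t(x,x')\le t|x-x'|^2$. So the mean-square distance of $Z$ is at most a constant times the Euclidean distance. As $\Omega_d$ lies in a ball of radius $2$, we get $\mathcal N(\eta)\le(1+C/\eta)^{n+d+1}$. Hence
$$
\E\|Z\|_\infty^2=O\Big(\frac{\log d}d\Big).
$$
By Lemma \ref{Random}, $\Lambda(R)\le\epsilon$ for large $d$. Now \eqref{Three} gives $\Lambda(D)\le4\epsilon+3\epsilon+\epsilon$.
\end{proof}

\subsubsection{Building the ellipsoid}

Start from $n_0=d_0=0$, $T_1=1$ and $\rho_0=0$. For $j\ge1$, apply Lemma \ref{Block} with $(n,T,\epsilon)=(n_{j-1},T_j,2^{-j})$. This gives a number $S_j$, a measure $\rho_j$ and an admissible dimension $d_j$, which we take larger than $d_{j-1}$. Set $n_j=n_{j-1}+d_j$ and $T_{j+1}=2S_j$. Since
$$
\nu|_{[0,T_j]}\le\rho_j\le\nu|_{[0,T_{j+1}]}\qquad\text{and}\qquad T_j\to\infty,
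$$
the measures $\rho_j$ increase to $\nu$.

Let $a_i=d_j^{-1/2}$ for $n_{j-1}<i\le n_j$. Then $a_i\to0$, so $\El(a)$ is compact. Each block contributes $1$ to $\sum_ia_i^2$, so this series diverges. On $\El(a)$ consider the kernels
$$
K_t^{(n)}(x,x'):=K_t(P_nx,P_nx')\,e^{-t(|Q_nx|^2+|Q_nx'|^2)/2}.
$$
They take values in $[0,1]$ and converge pointwise to $K_t$. Hence $\int K_t^{(n_j)}d\rho_j\to K$, and telescoping gives
$$
K=\sum_{j\ge1}\int K_t^{(n_{j-1})}\,d(\rho_j-\rho_{j-1})+\sum_{j\ge1}\int\big(K_t^{(n_j)}-K_t^{(n_{j-1})}\big)\,d\rho_j .
$$
The kernel $K_t^{(n)}$ has the random features $\phi_t(P_nx)e^{-t|Q_nx|^2/2}$. By Lemma \ref{Random}, the $j$th term of the first sum has $\Lambda$ at most twice the mass of $\rho_j-\rho_{j-1}$.

For the second sum, let $y=P_{n_{j-1}}x$, let $z$ be the $j$th block of $x$, and let $u=|Q_{n_{j-1}}x|^2$. Since the $a_i$ are nonincreasing, $(y,z,u)\in\Omega_{d_j}$. In these variables the $j$th term is exactly the kernel $D$ of Lemma \ref{Block}. Altogether
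$$
\Lambda(K)\le2+8\sum_{j\ge1}2^{-j}=10
$$
on $\El(a)$. With Lemma \ref{Indep}, this proves (iii) and completes the proof of Proposition \ref{Main}.

\medskip

\noindent We close with what the proposition leaves undecided. When \eqref{H} fails, it does not classify the bodies with $\sigma(X)>0$ that contain no multiple of the Hilbert cube. In particular, we do not know whether the Laplace kernel admits a $(1,\infty)$-expansion on the critical Sobolev ball of Corollary \ref{Sob}. For domains that are not orthosymmetric, parts (i) and (ii) still give a sufficient and a necessary condition by inclusion, but we do not claim that the two coincide.

\end{document}
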